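\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,tcolorbox}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Static Regret Suffices for Adversarial Constraints\\ in Constrained MABs}
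\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained \emph{multi-armed bandits} (MABs) in which an adversary may alter the distributions of the losses and of the unknown constraints at every round. \citet{source} proved that, under \emph{full feedback}, $\tO(\sqrt T+C)$ regret and \emph{positive} violation are attainable without knowing the corruption $C$ of the constraints. Their proof develops switching regret on moving decision spaces and combines it with a doubling trick. We show that neither is needed. The optimum is within distance $\mathcal O(C/t)$ of the decision space of round $t$. Once the distance to that space is added to the loss, the result follows from the \emph{static} regret bound of exponential weights. We also prove the theorem for the original algorithm, by one telescoping sum. Both arguments remove a $\log_2 T$ factor from the $\sqrt T$ term of the regret. Finally, we recover the known rates under \emph{bandit feedback} from an unmodified unconstrained bandit algorithm.
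\end{abstract}

\section{Introduction}

In a \emph{constrained multi-armed bandit} (MAB) problem, a learner must keep its regret small while approximately satisfying constraints that it discovers only by playing. When the constraints are stochastic, $\tO(\sqrt T)$ regret and violation are attainable even against adversarial losses~\citep{hard}. When they are adversarial, \citet{mannor} show that the two quantities cannot both be sublinear in the number of rounds $T$.

Recently, \citet{source} connected these two regimes. Their main theorem gives $\tO(\sqrt T+C)$ regret and \emph{positive} violation under full feedback, where the unknown quantity $C$ measures the non-stationarity of the constraints alone. The obstacle is that confidence intervals which ignore $C$ may cut the optimum out of the learner's decision space. They overcome it by proving a switching regret bound for fixed-share mirror descent on moving decision spaces, and applying it to a benchmark that is frozen over $\log_2 T$ phases. To our knowledge, this is the only available proof. Appendix~\ref{app:related} discusses further related works.

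This leads to the following question:
\begin{tcolorbox}[colback=blue!5,colframe=blue!60,boxrule=0.8pt]
\centering\emph{Is a static regret analysis enough to adapt to an unknown corruption of the constraints?}
\end{tcolorbox}
We show that it is.

\subsection{Original Contribution}

\paragraph{Full feedback}
In Section~\ref{sec:warm}, we bound the \emph{distance} from the optimum to the decision spaces. In Section~\ref{sec:full}, we run exponential weights on the whole simplex, play the nearest point of the decision space, and charge the displacement as an extra loss. A two-line computation bounds the regret by the static regret plus the sum of those distances. The benchmark never moves, and there is no fixed share, Bregman projection or division into phases.

The theorem of \citet{source} is stated for their algorithm \texttt{ConOMD-FS}. In Section~\ref{sec:orig}, we prove that exact statement too, constants included. The idea is to leave the benchmark \emph{unnormalized}. Its coordinates then only decrease, so the potential of the static analysis still telescopes.

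\paragraph{Bandit feedback}
In Sections~\ref{sec:loss} and~\ref{sec:bandit}, we combine the distance penalty with rejection sampling. The resulting algorithms attain the two bandit guarantees of \citet{source} up to absolute constants. The main theorem does not depend on these sections.

\paragraph{Comparison with the state-of-the-art}
\begin{itemize}
\item From \citet{source} we keep the optimistic decision spaces, the mixing of the optimum with a strictly feasible strategy, the violation argument and the forced exploration. We prove all that we use of these. Their switching regret lemmas (Lemmas~C.2 and~D.1) and their doubling trick disappear.
\item Projecting and penalizing by the distance is the reduction of \citet{co}, who consider a fixed set and a benchmark inside it. \citet{ss} use such a penalty on time-varying sets, with dynamic benchmarks inside them. Our observation is that evaluating it at a fixed benchmark \emph{outside} the sets handles the unknown corruption.
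\item Unnormalized benchmarks, for which only increases of the coordinates are charged, appear in the analysis of fixed share by \citet{fs}. Section~\ref{sec:orig} applies this idea to constraints.
\end{itemize}

\section{Preliminaries}

There are $T\ge2$ rounds, $K\ge2$ arms and $m$ constraints. At round $t\in[T]$, an adversary who knows the past chooses distributions for a loss vector $\bl_t\in[0,1]^K$ and for constraint vectors $\bg_{t,i}\in[-1,1]^K$, $i\in[m]$. We call their means $\bar\bl_t$ and $\bar\bg_{t,i}$. Based on its past observations, the learner picks a strategy $\bx_t$ in the simplex $\Delta_K$ and draws $a_t\sim\bx_t$ with fresh randomness. It then sees the whole sampled vectors (\emph{full feedback}) or their $a_t$-th entries (\emph{bandit feedback}). The \emph{corruption} is
\[
C\coloneqq\max_{i\in[m]}\ \min_{\bg\in[-1,1]^K}\sum_{t=1}^T\|\bar\bg_{t,i}-\bg\|_1,
\]
and $\bg_i^\circ$ denotes a minimizer for constraint $i$.

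We compare strategies in total variation distance:
\begin{equation}\label{eq:tv}
d(\bx,\by)\coloneqq\tfrac12\|\bx-\by\|_1=\max_{\bv\in[0,1]^K}\bv^\top(\bx-\by),
\qquad d(\by,\X)\coloneqq\min_{\bx\in\X}d(\bx,\by).
\end{equation}
Logarithms of vectors and inequalities between vectors are entrywise, and $[\cdot]^+\coloneqq\max\{0,\cdot\}$. We use the Azuma--Hoeffding inequality in the following form: a sum of $n$ martingale differences, each conditionally confined to an interval of length $c$, exceeds $s>0$ with probability at most $e^{-2s^2/(nc^2)}$.

\subsection{Performance Metrics}

Let $\bx^*$ minimize $\sum_t\bar\bl_t^\top\bx$ over the $\bx\in\Delta_K$ with $\sum_t\bar\bg_{t,i}^\top\bx\le0$ for all $i$. The \emph{regret} and the \emph{positive violation} are
\[
R_T\coloneqq\sum_{t=1}^T\big(\ell_t(a_t)-\bar\bl_t^\top\bx^*\big),
\qquad
V_T\coloneqq\max_{i\in[m]}\sum_{t=1}^T\big[\bar\bg_{t,i}^\top\bx_t\big]^+.
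\]
We work under the same Slater's condition as \citet{source}.

\begin{assumption}\label{ass:slater}
There are $\bx^\diamond\in\Delta_K$ and $\rho>0$ with $\bar\bg_{t,i}^\top\bx^\diamond\le-\rho$ for all $t\in[T]$ and $i\in[m]$.
\end{assumption}

The learner knows none of $C$, $\rho$ and $\bx^\diamond$. Throughout, we fix $\delta\in(0,1)$ and let $L\coloneqq\ln(TKm/\delta)>1$. Our goal is a short proof of the following result, whose algorithm is recalled in Section~\ref{sec:orig}.

\begin{theorem}[{\citealp[Theorems~4.2 and~4.3]{source}}]\label{thm:main}
Under full feedback, \texttt{ConOMD-FS} satisfies the following bounds with probability at least $1-3\delta$ and $1-\delta$, respectively:
\begin{align}
R_T&\le4\log_2(T)\sqrt{T\ln(KT)}+\frac{2C}{\rho}\log_2(T)+4\sqrt{T\ln(TK/\delta)},\label{eq:R}\\
V_T&\le2+2C+C\ln T+16\sqrt{TL}.\label{eq:V}
\end{align}
\end{theorem}

\section{Warm-Up: The Distance From the Optimum to the Decision Spaces}\label{sec:warm}

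After round $t$, the learner forms the lower confidence bounds it would use if the constraints were stochastic. With $\xi_t\coloneqq4\sqrt{L/t}$, these are $h_{t,i}(a)\coloneqq\frac1t\sum_{s\le t}g_{s,i}(a)-\xi_t$. The associated decision space is\footnote{The pseudocode of \citet{source} prints the last sample in place of the empirical mean. We follow their text and proofs, which use the empirical mean.}
\begin{equation}\label{eq:X}
\X_t\coloneqq\{\bx\in\Delta_K:\ \bh_{t,i}^\top\bx\le0\ \ \forall i\in[m]\}.
\end{equation}
We set $\X_0\coloneqq\Delta_K$, and we replace $\X_t$ by $\Delta_K$ if it is empty. The next lemma contains all that we need about the constraints.

\begin{lemma}\label{lem:sets}
Let $\lambda_t\coloneqq C/(\rho t)$. With probability at least $1-\delta$, for all $t\in[T]$:
\begin{enumerate}
\item[(i)] $(\bx^*+\lambda_t\bx^\diamond)/(1+\lambda_t)\in\X_t$, and hence $d(\bx^*,\X_t)\le\lambda_t$;
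\item[(ii)] $\bg_i^{\circ\top}\bx\le2\xi_t+C/t$ for all $\bx\in\X_t$ and $i\in[m]$.
\end{enumerate}
\end{lemma}

Intuitively, the corruption shifts an average of $t$ samples by at most $C/t$, and a weight $\lambda_t$ on $\bx^\diamond$ compensates for this shift. By (ii), any learner that plays in the decision spaces has small violation. By (i), the distances from $\bx^*$ to these spaces add up to at most
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\lambda_t\le\frac C\rho(1+\ln T).
\end{equation}

\section{Learning With Full Feedback: Static Regret With a Distance Penalty}\label{sec:full}

In this section, we show how to play in $\X_{t-1}$ while paying only $d(\bx^*,\X_{t-1})$ for the exclusion of $\bx^*$.

\subsection{Algorithm}

Algorithm~\ref{alg:full} gives the pseudocode of \texttt{DistHedge}.

\begin{algorithm}[!htp]
\caption{Exponential Weights with a Distance Penalty (\texttt{DistHedge})}\label{alg:full}
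\begin{algorithmic}[1]
\State Let $\by_1$ be uniform and $\eta\gets\sqrt{\ln(K)/(2T)}$
\For{$t\in[T]$}
\State Find a saddle point $(\bx_t,\bv_t)$ of $\min_{\bx\in\X_{t-1}}\max_{\bv\in[0,1]^K}\bv^\top(\by_t-\bx)$\label{line:saddle}
\State Play $a_t\sim\bx_t$, receive the feedback, and build $\X_t$
\State Set $y_{t+1}(a)\propto y_t(a)\,e^{-\eta(\ell_t(a)+v_t(a))}$ for all $a\in[K]$\label{line:hedge}
\EndFor
\end{algorithmic}
\end{algorithm}

The saddle point in Line~\ref{line:saddle} exists by the minimax theorem and is found by linear programming. By Equation~\eqref{eq:tv}, $\bx_t$ is a point of $\X_{t-1}$ nearest to $\by_t$, while $\bv_t$ is a subgradient of the distance to $\X_{t-1}$. Line~\ref{line:hedge} is the usual exponential weights update~\citep{hedge} on the losses $\bl_t+\bv_t\in[0,2]^K$.

\subsection{Analysis and Theoretical Guarantees}

We begin with the regret. Let $\bu$ be a point of $\X_{t-1}$ nearest to $\bx^*$. Since $\bv_t$ and $\bx_t$ are best responses to each other, Equation~\eqref{eq:tv} gives
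\begin{equation}\label{eq:saddle}
d(\bx_t,\by_t)=\bv_t^\top(\by_t-\bx_t)\le\bv_t^\top(\by_t-\bu)\le\bv_t^\top(\by_t-\bx^*)+d(\bx^*,\X_{t-1}).
\end{equation}
Equation~\eqref{eq:tv} also gives $\bl_t^\top\bx_t\le\bl_t^\top\by_t+d(\bx_t,\by_t)$. Thus,
\begin{equation}\label{eq:key}
\bl_t^\top(\bx_t-\bx^*)\le(\bl_t+\bv_t)^\top(\by_t-\bx^*)+d(\bx^*,\X_{t-1}).
\end{equation}
Summed over $t$, the first term on the right is the static regret of exponential weights on $\Delta_K$, and the second is bounded by Equation~\eqref{eq:sum}. This leads to the following theorem.

\begin{theorem}\label{thm:reg}
With probability at least $1-2\delta$, Algorithm~\ref{alg:full} satisfies
\[
R_T\le\sqrt{8T\ln K}+\frac C\rho(1+\ln T)+\sqrt{T\ln(K/\delta)}.
\]
\end{theorem}

Since $1+\ln T\le2\log_2T$, Theorem~\ref{thm:reg} improves on Equation~\eqref{eq:R} term by term. Notice that Equation~\eqref{eq:key} does not depend on how $\by_t$ is chosen, so any regret minimizer on the simplex can be used.

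We now turn to the violation, which is bounded by summing Lemma~\ref{lem:sets}(ii) over the rounds.

\begin{theorem}\label{thm:vio}
With probability at least $1-\delta$, every sequence $\bx_t\in\X_{t-1}$, and in particular that of Algorithm~\ref{alg:full}, satisfies
\[
V_T\le1+2C+C\ln T+16\sqrt{TL}.
\]
\end{theorem}

\subsection{Extension to the Original Algorithm}\label{sec:orig}

Let $\bx_{\mathcal U}$ be the uniform strategy and $D$ the Kullback--Leibler divergence. \texttt{ConOMD-FS} starts from $\bx_1=\bx_{\mathcal U}$, takes $\eta=\sqrt{\ln(KT)/T}$, and updates
\[
\widetilde\bx_{t+1}=\argmin_{\bx\in\X_t}\ \eta\bl_t^\top\bx+D(\bx\|\bx_t),
\qquad
\bx_{t+1}=\Big(1-\frac1T\Big)\widetilde\bx_{t+1}+\frac1T\bx_{\mathcal U}.
\]
The static analysis of mirror descent tracks the potential $-\bu^\top\ln\bx_t$ for a fixed benchmark $\bu$. The mixture in Lemma~\ref{lem:sets}(i) shifts weight toward $\bx^*$ over time, which may raise this potential. However, its multiple
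\[
\bw_t\coloneqq\bx^*+\lambda_t\bx^\diamond
\]
is non-increasing in every coordinate. As $-\ln\bx_t\ge0$, passing from $\bw_t$ to $\bw_{t+1}$ can only \emph{lower} the potential. The static analysis therefore goes through, and it yields the following bounds.

\begin{theorem}\label{thm:orig}
With probability at least $1-2\delta$, \texttt{ConOMD-FS} satisfies
\[
R_T\le6\sqrt{T\ln(KT)}+\frac C\rho(1+\ln T)+\sqrt{T\ln(K/\delta)}.
\]
With probability at least $1-\delta$, it satisfies Equation~\eqref{eq:V}.
\end{theorem}

The two square-root terms add up to at most $4\sqrt{T\ln(KT)}+3\sqrt{T\ln(TK/\delta)}$. Thus, Theorem~\ref{thm:orig} implies Theorem~\ref{thm:main}.

\subsection{Extension to Bandit Feedback on the Losses}\label{sec:loss}

When only $\ell_t(a_t)$ is observed, we let $\by_t$ be the distribution of \texttt{Exp3-IX}~\citep{neu}. That algorithm expects feedback on an arm drawn from $\by_t$, whereas we must draw from $\bx_t$. Algorithm~\ref{alg:bandit} reconciles the two by the classical maximal coupling.

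\begin{algorithm}[!htp]
\caption{\texttt{Exp3-IX} with a Distance Penalty (\texttt{DistExp3})}\label{alg:bandit}
\begin{algorithmic}[1]
\For{$t\in[T]$}
\State Get $\by_t$ from \texttt{Exp3-IX} and compute $(\bx_t,\bv_t)$ as in Algorithm~\ref{alg:full}
\State Draw $U_t$ uniformly from $[0,1)$, then let \texttt{Exp3-IX} propose $b_t\sim\by_t$
\State If $U_ty_t(b_t)<x_t(b_t)$, play $a_t=b_t$; otherwise reject $b_t$ and draw $a_t$ proportionally to $[\bx_t-\by_t]^+$
\State Return $z_t(b_t)/2$ to \texttt{Exp3-IX}, where $z_t(b)\coloneqq\ell_t(b)\,\mathbb I\{U_ty_t(b)<x_t(b)\}+v_t(b)$, and build $\X_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The proposal is rejected with probability $d(\bx_t,\by_t)$, and arm $a$ is played with probability $\min\{x_t(a),y_t(a)\}+[x_t(a)-y_t(a)]^+=x_t(a)$. The value $z_t(b_t)$ is always observable. A rejection costs at most one, so Equation~\eqref{eq:saddle} again pays for the displacement. We let
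\[
B_T\coloneqq6\sqrt{KT\ln K}+5\sqrt{KT}\ln(2/\delta)+3\sqrt{T\ln(K/\delta)}.
\]

\begin{lemma}\label{lem:bandit}
Let each $\X_{t-1}\subseteq\Delta_K$ be any nonempty polytope chosen before round $t$. With probability at least $1-3\delta$, Algorithm~\ref{alg:bandit} satisfies $R_T\le B_T+\sum_{t=1}^Td(\bx^*,\X_{t-1})$.
\end{lemma}

With full feedback on the constraints, Lemmas~\ref{lem:sets} and~\ref{lem:bandit} give $R_T\le B_T+\frac C\rho(1+\ln T)$ with probability at least $1-4\delta$, while Theorem~\ref{thm:vio} applies unchanged. This recovers the rate of \citet[Theorem~4.4]{source}.

\section{Learning With Bandit Feedback by Changing the Decision Spaces}\label{sec:bandit}

In this section, the constraints too are observed only at $a_t$. As in \citet{source}, we require that Assumption~\ref{ass:slater} holds with $\bx^\diamond$ supported on a single arm.

\subsection{Algorithm}

Given $\beta\in[0,1]$, we run Algorithm~\ref{alg:bandit} on different sets. In the first $T_0\coloneqq K\lceil T^\beta\rceil$ rounds, the decision space is a single vertex of $\Delta_K$, and each vertex is used $\lceil T^\beta\rceil$ times. For $t\ge T_0$, let $S_t(a)\coloneqq\{s\le t:a_s=a\}$ and $N_t(a)\coloneqq|S_t(a)|$. We define $\X_t$ as in Equation~\eqref{eq:X}, with
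\[
h_{t,i}(a)\coloneqq\max\Big\{-1,\ \frac1{N_t(a)}\sum_{s\in S_t(a)}g_{s,i}(a)-\xi_{N_t(a)}\Big\}.
\]

\subsection{Analysis and Theoretical Guarantees}

After the exploration, every arm has at least $T^\beta$ samples, so $\bx^*$ is within distance $C/(\rho T^\beta)$ of $\X_t$. This gives the following result.

\begin{theorem}\label{thm:bandit}
With these decision spaces, Algorithm~\ref{alg:bandit} satisfies the following bounds with probability at least $1-4\delta$ and $1-2\delta$, respectively:
\[
R_T\le T_0+B_T+\frac C\rho T^{1-\beta},
\qquad
V_T\le T_0+C+KC(1+\ln T)+20\sqrt{KTL}.
\]
\end{theorem}

Up to absolute constants, these are the bounds of \citet[Theorems~5.2 and~5.3]{source}. For $\beta=1/2$, the regret is $\tO(\sqrt T+C\sqrt T)$ and the violation is $\tO(\sqrt T+C)$.

\section{Open Problem: Better Decision Spaces for the Bandit Case}

\citet{source} conjecture that the full feedback rates are out of reach when the constraints are observed through bandit feedback. We do not settle this question. However, Lemma~\ref{lem:bandit} places no condition on how the decision spaces move. Any construction that keeps the violation small and lowers $\sum_td(\bx^*,\X_{t-1})$ would therefore improve Theorem~\ref{thm:bandit} with no new regret analysis.

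\appendix

\section{Related Works}\label{app:related}

\paragraph{Online learning under unknown constraints}
The impossibility result of \citet{mannor} can be avoided by weakening the benchmark or by limiting the adversary. \citet{beyond} take the first route and compete with a fraction of the optimum when the constraints are adversarial. \citet{taming} take the second, with bounds that depend on the non-stationarity of both losses and constraints. \citet{source} remove the dependence on the losses.

\paragraph{Distance penalties}
\citet{co} turn a learner on a large domain into one on a convex subset, for an arbitrary norm, and they apply this to the simplex with the $\ell_1$ norm. Equation~\eqref{eq:key} is their argument with the penalty of the benchmark retained. \citet{ss} add the distance to the current feasible set to the cost in constrained online convex optimization. Their benchmarks are feasible at each round and their bounds depend on path lengths, whereas $\bx^*$ is feasible only on average.

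\section{Omitted Proofs of Section~\ref{sec:warm}}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
For a nonempty $S\subseteq[T]$, let $\bmu_{S,i}\coloneqq\frac1{|S|}\sum_{s\in S}\bar\bg_{s,i}$. Both $\bmu_{S,i}-\bg_i^\circ$ and $\bmu_{S,i}-\bmu_{[T],i}$ are linear combinations of the vectors $\bar\bg_{s,i}-\bg_i^\circ$. The coefficients are $\frac{\mathbb I\{s\in S\}}{|S|}$ and $\frac{\mathbb I\{s\in S\}}{|S|}-\frac1T$, all at most $1/|S|$ in absolute value. Thus,
\begin{equation}\label{eq:bias}
\|\bmu_{S,i}-\bg_i^\circ\|_1\le C/|S|,
\qquad
\|\bmu_{S,i}-\bmu_{[T],i}\|_1\le C/|S|.
\end{equation}
By the Azuma--Hoeffding inequality and a union bound, except with probability $2TKm\,e^{-8L}\le\delta$,
\[
\mu_{[t],i}(a)-2\xi_t\le h_{t,i}(a)\le\mu_{[t],i}(a)\qquad\forall t,i,a.
\]
The upper bound gives $\bh_{t,i}^\top\bx^\diamond\le-\rho$ and $\bh_{t,i}^\top\bx^*\le\bmu_{[T],i}^\top\bx^*+C/t\le C/t$. Hence $\bh_{t,i}^\top(\bx^*+\lambda_t\bx^\diamond)\le0$, so the set in Equation~\eqref{eq:X} is nonempty and (i) holds. For $\bx\in\X_t$, the lower bound gives $\bg_i^{\circ\top}\bx\le(\bg_i^\circ-\bh_{t,i})^\top\bx\le2\xi_t+C/t$, which is (ii).
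\end{proof}

\section{Omitted Proofs of Section~\ref{sec:full}}

\subsection{Preliminary Results}

We record two textbook facts. First, let $\by\in\Delta_K$ be positive, let $\bz\in[0,c]^K$, and let $p(a)=y(a)e^{-\eta z(a)}/Z$, where $Z$ normalizes $\bp$. Since $\ln Z\le Z-1\le-\eta\bz^\top\by+\eta^2c^2/2$, every $\bu\in\Delta_K$ satisfies
\begin{equation}\label{eq:ew}
\eta\bz^\top(\by-\bu)\le\bu^\top(\ln\bp-\ln\by)+\eta^2c^2/2.
\end{equation}
Second, for any learner and any arm $a$, the $2T$ terms $\ell_t(a)-\bar\ell_t(a)$ and $\ell_t(a_t)-\bl_t^\top\bx_t$ are martingale differences confined to intervals of length one. We apply the Azuma--Hoeffding inequality, take a union bound over $a$, and average with weights $x^*(a)$. With probability at least $1-\delta$, this gives
\begin{equation}\label{eq:noise}
R_T\le\sum_{t=1}^T\bl_t^\top(\bx_t-\bx^*)+\sqrt{T\ln(K/\delta)}.
\end{equation}
In the rest of this section, we work on the event of Lemma~\ref{lem:sets}.

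\subsection{Regret}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
We sum Equation~\eqref{eq:ew} with $c=2$ and use $\bx^{*\top}(\ln\by_{T+1}-\ln\by_1)\le\ln K$ to get
\[
\sum_{t=1}^T(\bl_t+\bv_t)^\top(\by_t-\bx^*)\le\frac{\ln K}\eta+2\eta T=\sqrt{8T\ln K}.
\]
Lemma~\ref{lem:sets}(i) and Equation~\eqref{eq:sum} give $\sum_td(\bx^*,\X_{t-1})\le\frac C\rho(1+\ln T)$. The claim follows from Equations~\eqref{eq:key} and~\eqref{eq:noise}.
\end{proof}

\subsection{Violation}

\begin{proof}[Proof of Theorem~\ref{thm:vio}]
The first round contributes at most one. For $t\ge2$, Lemma~\ref{lem:sets}(ii) gives
\[
\big[\bar\bg_{t,i}^\top\bx_t\big]^+\le\|\bar\bg_{t,i}-\bg_i^\circ\|_1+\frac C{t-1}+2\xi_{t-1}.
\]
The three terms sum to at most $C$, $C(1+\ln T)$ and $16\sqrt{TL}$, respectively.
\end{proof}

\subsection{The Original Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
The point $\widetilde\bx_{t+1}$ minimizes $D(\cdot\|\bp)$ over the closed convex set $\X_t$, where $p(a)\propto x_t(a)e^{-\eta\ell_t(a)}$. For such a minimizer, the Pythagorean inequality \citep[Theorem~11.6.1]{ct} gives $D(\bu\|\widetilde\bx_{t+1})\le D(\bu\|\bp)$ for all $\bu\in\X_t$. Since $\ln(1-1/T)\ge-2/T$, it follows that $\bu^\top\ln\bp\le\bu^\top\ln\bx_{t+1}+2/T$. By Equation~\eqref{eq:ew},
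\[
\eta\bl_t^\top(\bx_t-\bu)\le\bu^\top(\ln\bx_{t+1}-\ln\bx_t)+\eta^2/2+2/T\qquad\forall\bu\in\X_t.
\]
Let $\Phi_t\coloneqq-\bw_t^\top\ln\bx_t\ge0$. In a round with $\lambda_t\le1$, we take $\bu=\bw_t/(1+\lambda_t)$, as Lemma~\ref{lem:sets}(i) allows, and multiply by $1+\lambda_t\le2$. Using $\bl_t^\top(\bx_t-\bx^\diamond)\ge-1$ on the left and $\bw_{t+1}\le\bw_t$ on the right, we get
\[
\bl_t^\top(\bx_t-\bx^*)-\lambda_t\le\frac{\Phi_t-\Phi_{t+1}}\eta+\eta+\frac4{\eta T}.
\]
These rounds form a final segment of $[T]$. At its start $\Phi_t\le2\ln(KT)$, because all entries of $\bx_t$ are at least $1/(KT)$. In all other rounds, $\bl_t^\top(\bx_t-\bx^*)\le1<\lambda_t$. Summing, and using $4\le3\ln(KT)$,
\[
\sum_{t=1}^T\bl_t^\top(\bx_t-\bx^*)-\sum_{t=1}^T\lambda_t\le\frac{2\ln(KT)+4}\eta+\eta T\le6\sqrt{T\ln(KT)}.
\]
Equations~\eqref{eq:sum} and~\eqref{eq:noise} give the regret bound. For the violation, we apply Theorem~\ref{thm:vio} to the sequence $\bx_1,\widetilde\bx_2,\dots,\widetilde\bx_T$. Mixing with $\bx_{\mathcal U}$ adds at most $1/T$ to the positive violation of each round, which gives Equation~\eqref{eq:V}.
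\end{proof}

\section{Omitted Proofs of Section~\ref{sec:loss}}

We use the following result on unconstrained bandits \citep[Theorem~1]{neu}. Against an adaptive adversary with losses in $[0,1]$, \texttt{Exp3-IX} with parameters $\eta=2\gamma=\sqrt{2\ln(K)/(KT)}$ has, with probability at least $1-\delta$, realized regret to the best arm at most
\[
Q\coloneqq2\sqrt{2KT\ln K}+\big(\sqrt{2KT/\ln K}+1\big)\ln(2/\delta).
\]

\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
Let $r_t$ be the indicator of a rejection at round $t$, so that $\ell_t(a_t)\le z_t(b_t)+r_t-v_t(b_t)$. Given the past, $r_t-v_t(b_t)\in[-1,1]$ has mean $d(\bx_t,\by_t)-\bv_t^\top\by_t$. Let $M_t$ be its deviation from this mean. Equation~\eqref{eq:saddle} and $\bz_t\le\bl_t+\bv_t$ give
\[
\ell_t(a_t)-\bar\bl_t^\top\bx^*\le\big(z_t(b_t)-\bz_t^\top\bx^*\big)+M_t+(\bl_t-\bar\bl_t)^\top\bx^*+d(\bx^*,\X_{t-1}).
\]
The vector $\bz_t/2\in[0,1]^K$ is fixed before $b_t$ is drawn, so the first term sums to at most $2Q$. By the Azuma--Hoeffding inequality, the second sums to at most $\sqrt{2T\ln(1/\delta)}$. With a union bound over the arms, the third sums to at most $\sqrt{T\ln(K/\delta)/2}$. Each of these bounds fails with probability at most $\delta$, and their total is at most $B_T$.
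\end{proof}

\section{Omitted Proofs of Section~\ref{sec:bandit}}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
We assume $T_0<T$, since otherwise both bounds are trivial.

\emph{Concentration.} Fix $a$, $i$, $n\in[T]$ and $\theta=\pm\xi_n$. Given the past, $a_s$ and $\bg_{s,i}$ are independent. By Hoeffding's lemma,
\[
\exp\Big(\theta\sum_{s\in S_t(a)}\big(g_{s,i}(a)-\bar g_{s,i}(a)\big)-\theta^2N_t(a)/2\Big)
\]
is therefore a nonnegative supermartingale in $t$, started at one. By Ville's maximal inequality, it ever exceeds $e^{n\xi_n^2/2}=e^{8L}$ with probability at most $e^{-8L}$. We take a union bound over $a,i,n$ and the sign, and then choose $n=N_t(a)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\mu_{S_t(a),i}(a)-2\xi_{N_t(a)}\le h_{t,i}(a)\le\mu_{S_t(a),i}(a)\qquad\forall t\ge T_0,\ \forall i,a.
\end{equation}
The clipping at $-1$ preserves the upper bound because all means are at least $-1$.

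\emph{Regret.} Let $t\ge T_0$. Since $\bx^\diamond$ is a single arm, Equation~\eqref{eq:conc} gives $\bh_{t,i}^\top\bx^\diamond\le-\rho$. Together with Equation~\eqref{eq:bias}, applied to each set $S_t(a)$, it also gives $\bh_{t,i}^\top\bx^*\le C/T^\beta$. Thus, $(\bx^*+\lambda\bx^\diamond)/(1+\lambda)$ satisfies the inequalities defining $\X_t$ for $\lambda=C/(\rho T^\beta)$. Hence $\sum_td(\bx^*,\X_{t-1})\le T_0+\lambda T$, and Lemma~\ref{lem:bandit} gives the regret bound.

\emph{Violation.} For $t>T_0$ and an integer $k\ge0$, let
\[
c_{t,k}(a)\coloneqq\min\big\{2,\ 2\xi_{N_{t-1}(a)}+k/N_{t-1}(a)\big\},
\]
which is determined before round $t$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$, every $k\in\{0,\dots,KT\}$ satisfies
\[
\sum_{t>T_0}\boldsymbol c_{t,k}^\top\bx_t\le\sum_{t>T_0}c_{t,k}(a_t)+2\sqrt{TL}.
\]
The union bound over $k$ is needed because $C$ may depend on the play. We take $k=\lceil C\rceil\le KT$. Equations~\eqref{eq:bias} and~\eqref{eq:conc} and the clipping give $\bg_i^\circ-\bh_{t-1,i}\le\boldsymbol c_{t,k}$. As $\bx_t\in\X_{t-1}$, we get $[\bar\bg_{t,i}^\top\bx_t]^+\le\|\bar\bg_{t,i}-\bg_i^\circ\|_1+\boldsymbol c_{t,k}^\top\bx_t$. Finally, $k/n\le C/n+\sqrt{L/n}$ and $\sum_a\sqrt{N_T(a)}\le\sqrt{KT}$ give
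\[
\sum_{t>T_0}c_{t,k}(a_t)\le\sum_{a\in[K]}\sum_{n=1}^{N_T(a)}\Big(9\sqrt{\frac Ln}+\frac Cn\Big)\le18\sqrt{KTL}+KC(1+\ln T).
\]
Adding $C$ for the norms, $2\sqrt{TL}$ for the martingale term and $T_0$ for the exploration rounds gives the violation bound.
\end{proof}

\end{document}
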